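\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hd}{\dim_{\mathrm H}}

\title{\bf The double inertial subgradient extragradient algorithm for non-monotone variational inequalities: a sharp dimension threshold for the solution set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Chandok proved that a double inertial subgradient extragradient algorithm converges weakly for a non-monotone variational inequality with a dual solution, provided that the solution set is finite. We determine how large the solution set may be. In a real Hilbert space, it suffices that the solutions which are not dual solutions contain no nondegenerate weak continuum. Conversely, every Euclidean continuum is homeomorphic to the cluster set of some run. Our main result shows that a generic rescaling of the variables gains a full dimension. If the solution set has Hausdorff dimension less than two, then, for almost every diagonal scaling, the algorithm converges in norm from all starting points and for all admissible parameters. This holds in $\R^d$, and in separable Hilbert spaces under a compactness condition. The proof uses the planar Kakeya theorem. The number two is optimal: we give one problem, whose solution set is a plane, on which convergence fails for every inner product and every admissible choice of parameters. For piecewise affine problems and for a class of smooth problems, no bound on the dimension is needed.
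\end{abstract}

\noindent{\bf Keywords:} Variational inequality, Non-monotone mapping, Double inertial method, Hausdorff dimension, Kakeya set.\\
{\bf 2020 Mathematics Subject Classification:} 47J20, 65K15, 47J25, 28A78.

\section{Introduction}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\F:H\to H$ be continuous. The variational inequality problem asks for $x\in C$ with
\begin{align}\label{VI}
\ip{\F x}{y-x}\ge0\quad\text{for all }y\in C.
\end{align}
We write $VI(C,\F)$ for its solution set. The dual, or Minty, solutions form the closed convex set
\[
S_\F=\{x\in C:\ip{\F y}{y-x}\ge0\text{ for all }y\in C\}\subset VI(C,\F).
\]
The two sets agree for pseudo-monotone operators. In general, $VI(C,\F)$ can be much larger than $S_\F$.

Many algorithms for \eqref{VI} descend from the extragradient method of Korpelevich \cite{Kor}. The projection and contraction method \cite{He} and the subgradient extragradient method \cite{CGR} need only one projection onto $C$ per step, and Dong et al.\ \cite{DJG} merged the two. Yao et al.\ \cite{YIS} equipped the subgradient extragradient method with two inertial terms. Cortild and Peypouquet \cite{CP} gave a unified analysis of fixed point iterations with two such terms.

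Without monotonicity, the condition $S_\F\ne\emptyset$ still makes the extragradient iterates bounded, and in $\R^d$ their cluster points are solutions; see Arefizadeh and Nedi\'c \cite{AN}. Convergence of the whole sequence is harder, since only its distances to the points of $S_\F$ are controlled. Ye and He \cite{YH} and Burachik and D\'iaz Mill\'an \cite{BD} obtain convergence by keeping every half-space generated so far, so their subproblems grow with the iteration count.

For methods with a fixed cost per step, the results known to us restrict the solution set instead. Liu and Yang \cite{LY} introduced an argument based on finiteness. Singh and Chandok \cite[Theorem 4.1]{SC} used it to prove weak convergence of their modified double inertial subgradient extragradient method (MDISEM) when $VI(C,\F)$ is finite. This is the theorem that we improve.

\section{Motivation}
Finiteness of the solution set is a real restriction. In a traffic network, costs depend on path flows only through edge flows, so equilibrium path flows need not be isolated. In a problem with a rotational symmetry, solutions come in circles.

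To see what can go wrong, fix $p\in S_\F$ and let $H=\R^d$. The distance from the iterates to $p$ converges, and the steps tend to zero. A non-convergent run must therefore drift along a continuum of solutions lying on a sphere centred at $p$. The solutions do not depend on the units in which the variables are measured, but the spheres do. If convergence fails for many choices of units, the solution set must contain continua on ellipsoids of many shapes. A quadratic map turns these continua into plane segments with many directions, and by a theorem of Davies \cite{Dav} such segments fill a set of dimension two.

We keep the algorithm and the parameter conditions of \cite{SC}. Our contributions are the following.
\begin{enumerate}
\item For almost every scaling of the variables, finiteness of $VI(C,\F)$ can be replaced by $\hd VI(C,\F)<2$, where $\hd$ is Hausdorff dimension. Only the singular solutions of Definition \ref{def:reg} need to be counted (Theorem \ref{thm:main}(iii)).
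\item The bound is optimal, even if arbitrary inner products are allowed (Theorem \ref{thm:two}).
\item Without rescaling, finiteness can be replaced by the absence of continua (Theorem \ref{thm:main}(i)). For compact Euclidean sets, this is the weakest possible topological condition (Theorem \ref{thm:univ}).
\item Piecewise affine problems and nondegenerate smooth problems need neither rescaling nor a bound on the dimension (Theorem \ref{thm:struct}).
\end{enumerate}
Section 3 collects the tools. Section 4 contains the convergence theorems and the proofs of their sharpness. Section 5 works out a planar example exactly.

\section{Preliminaries}
Let $N_C$ be the normal cone mapping of $C$ and put $\A=\F+N_C$. The graph of $\A$ is norm closed, and $VI(C,\F)=\A^{-1}(0)$. For $p\in S_\F$ we have
\begin{align}\label{minty}
\ip{r}{y-p}\ge0\quad\text{whenever }r\in\A y.
\end{align}

\begin{definition}\label{def:reg}
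Fix $p\in S_\F$. A solution $z$ is \emph{regular} if there is $k\in\mathbb N$ such that
\begin{align}\label{reg}
\ip{r}{y-z}\ge-k\big(\|r\|^2+\ip{r}{y-p}\big)\quad\text{whenever }r\in\A y\text{ and }\|y-z\|+\|r\|<1/k.
\end{align}
The other solutions are \emph{singular}, and $\Sigma$ denotes the set of singular solutions.
\end{definition}

By \eqref{minty}, $\Sigma\subset VI(C,\F)\setminus S_\F$. A solution is also regular if $\F$ is pseudo-monotone near it, or if it satisfies locally the weak Minty inequality of \cite{DDJ} with any constant. For each $k$, the solutions satisfying \eqref{reg} form a closed set. Hence $\Sigma$ is a $G_\delta$ set.

A \emph{continuum} is a nonempty compact connected metrizable space. It is \emph{nondegenerate} if it has more than one point. A \emph{weak continuum} is a subset of $H$ that is a continuum in the weak topology.

\begin{lemma}\label{lem:top}
\begin{enumerate}[label=(\roman*)]
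\item (Ostrowski's theorem; see \cite{Ost,BDM}.) If a sequence in a compact metric space satisfies $d(x_n,x_{n+1})\to0$, its cluster set is a continuum.
\item \cite[Corollary 5.5]{Nad} Every nonempty open subset of a nondegenerate continuum contains a nondegenerate continuum.
\end{enumerate}
\end{lemma}

\begin{lemma}\cite[Theorems 18.1 and 21.10]{Kec}\label{lem:sel}
Let $X,Y$ be Polish spaces and $B\subset X\times Y$ a Borel set. The projection of $B$ to $X$ is universally measurable, and on it there is a universally measurable map whose graph lies in $B$.
\end{lemma}

The next lemma is Davies' theorem \cite{Dav} for a set of directions of positive measure. We include a standard energy proof of the form that we need.

\begin{lemma}\label{lem:kak}
If $E\subset\R^2$ and $\hd E<2$, then the slopes of the nondegenerate segments contained in $E$ form a Lebesgue null set.
\end{lemma}
\begin{proof}
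We may enlarge $E$ to a $G_\delta$ set of the same dimension. For a nondegenerate compact interval $I$ with rational endpoints, the set
\[
\{(t,b):(x,b+tx)\in E\text{ for all }x\in I\}
\]
is then $G_\delta$. It suffices to show that its projection to the $t$-axis is null. If it is not, Lemma \ref{lem:sel} and Lusin's theorem give a compact set $T$ of positive measure and a continuous $b:T\to\R$ such that $\Psi(x,t)=(x,b(t)+tx)\in E$ on $I\times T$.

Put $D=b(t)-b(t')+(t-t')x$. Since $T$ is bounded, $|\Psi(x,t)-\Psi(x',t')|\ge c(|x-x'|+|D|)$ for some $c>0$. For $1<s<2$ and $t\ne t'$, this gives
\[
\int_I\int_I\frac{dx'\,dx}{|\Psi(x,t)-\Psi(x',t')|^{s}}\le c_s\int_I|D|^{1-s}\,dx\le c_s'|t-t'|^{1-s}.
\]
The right side is integrable on $T\times T$. So the image of Lebesgue measure under $\Psi$ has finite $s$-energy and is carried by a compact subset of $E$. Hence $\hd E\ge s$ \cite[Theorem 8.7]{Mat}. Letting $s\to2$ gives a contradiction.
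\end{proof}

\section{Main Results}
We use the following assumptions.
\begin{enumerate}[label=(A\arabic*):,leftmargin=4em]
\item $\F$ is $L$-Lipschitz continuous on $H$.
\item $S_\F\ne\emptyset$. We fix $p\in S_\F$.
\item $\F$ is sequentially weakly continuous on $C$. Moreover, if $y_n\rightharpoonup v$ in $C$ and $\limsup\ip{\F y_n}{y_n}\le\ip{\F v}{v}$, then $\ip{\F y_n}{y_n}\to\ip{\F v}{v}$.
\item $0\le\nu_n\le\nu_{n+1}\le1$.
\item $0\le\xi_n\le\xi_{n+1}\le\xi<\min\{1-\sqrt{2/\bar\theta},\,\nu_1\}$, where $\bar\theta>2$.
\item $0<\alpha\le\alpha_n\le\alpha_{n+1}<1/(1+\bar\theta)$.
\item $\delta_n,\chi_n\ge1$, $\zeta_n\ge0$, $\delta_n\to1$, and $\sum(\chi_n-1)+\sum\zeta_n<\infty$.
\item Every bounded sequence $\{y_n\}\subset C$ with $\operatorname{dist}(0,\A y_n)\to0$ has a norm convergent subsequence.
\end{enumerate}
Together, (A1)--(A7) are the assumptions of \cite{SC}. We assume (A1), (A2) and (A4)--(A7) throughout, and use (A3) or (A8) only where stated. Both hold automatically in $\R^d$. Condition (A8) also holds if $C$ is boundedly compact, or if $\F$ is the sum of a strongly monotone operator and a compact one.

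\medskip
\noindent\textbf{Algorithm 4.1} (MDISEM, \cite{SC}).

\noindent\textbf{Initialization:} Take $\mu\in(0,1)$, $\lambda_1>0$, $\sigma\in(0,2/\mu)$, $\beta\in(\sigma/2,1/\mu)$ and $x_0,x_1\in H$.

\noindent\textbf{Step 1.} Set $w_n=x_n+\nu_n(x_n-x_{n-1})$, $y_n=P_C(w_n-\beta\lambda_n\F w_n)$ and
\[
\lambda_{n+1}=\min\Big\{\frac{\mu\delta_n\|w_n-y_n\|}{\|\F w_n-\F y_n\|},\ \chi_n\lambda_n+\zeta_n\Big\},
\]
omitting the first entry if $\F w_n=\F y_n$. If $w_n=y_n$ or $\F y_n=0$, stop: $y_n$ is a solution.

\noindent\textbf{Step 2.} Set $\eta_n=w_n-y_n-\beta\lambda_n(\F w_n-\F y_n)$ and $d_n=\ip{w_n-y_n}{\eta_n}/\|\eta_n\|^2$, with $d_n=0$ if $\eta_n=0$. Set
\[
T_n=\{x:\ip{w_n-\beta\lambda_n\F w_n-y_n}{x-y_n}\le0\},\qquad u_n=P_{T_n}(w_n-\sigma\lambda_nd_n\F y_n).
\]
\noindent\textbf{Step 3.} Set $v_n=x_n+\xi_n(x_n-x_{n-1})$ and $x_{n+1}=(1-\alpha_n)v_n+\alpha_nu_n$, and return to Step 1.

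\medskip
Parameters are \emph{admissible} if they satisfy the initialization and (A4)--(A7). A \emph{run} is an infinite sequence $\{x_n\}$ generated with admissible parameters. We write
\[
\gamma=\sigma/\beta\in(0,2),\quad \Delta_n=x_n-x_{n-1},\quad g_n=w_n-u_n,\quad \theta_n=\alpha_n\nu_n+(1-\alpha_n)\xi_n.
\]
The sequences $\alpha_n,\nu_n,\xi_n$ are nondecreasing and $\xi_n<\nu_n$. Hence $\theta_n$ is nondecreasing, and $\theta_n\le\theta^*:=(1+2\xi)/3<1$. Step 3 reads
\begin{align}\label{rec}
\Delta_{n+1}=\theta_n\Delta_n-\alpha_ng_n.
\end{align}
Following Attouch and Cabot \cite{AC}, put $t_n=\sum_{k\ge n}\prod_{i=n}^k\theta_i$. This sequence is bounded and satisfies $t_n=\theta_n(1+t_{n+1})$. By \eqref{rec}, the points $q_n=x_n+t_n\Delta_n$ obey
\begin{align}\label{q}
q_{n+1}=q_n-\alpha_n(1+t_{n+1})g_n.
\end{align}

Finally we define rescaling. Let $H$ have a finite or countable orthonormal basis $(e_j)$, and fix any $\bar m>1$. A \emph{scaling} is a sequence $m=(m_j)$ in $[1,\bar m]$. The set of scalings carries the product of the uniform probability measures. Put $Me_j=m_je_j$ and $\ip{x}{y}_M=\ip{Mx}{y}$. An \emph{$M$-run} is a run in the space $(H,\ip{\cdot}{\cdot}_M)$ for the operator $M^{-1}\F$. Equivalently, Algorithm 4.1 is applied in the variables $\sqrt{m_j}\ip{x}{e_j}$. In $\R^d$ we use the same term for any symmetric positive definite $M$.

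\begin{rmrk}\label{rem:inv}
Rescaling replaces $\A$ by $M^{-1}\A$ and the norm by an equivalent one, and $\ip{M^{-1}r}{x}_M=\ip{r}{x}$. It therefore preserves $VI(C,\F)$, $S_\F$, $\Sigma$ and the conditions (A1), (A2), (A8). It preserves the cost of an iteration when $C$ is, for example, a box.
\end{rmrk}

The first two lemmas follow the estimates of \cite[Lemma 4.2]{SC}; see also \cite{CP}. We retain the term $\ip{g_n}{y_n-p}$, because its summability is needed later.

\begin{lemma}\label{lem:step}
The step sizes converge, and they lie between two positive constants independent of $x_0,x_1$. For every run there is $c>0$ such that, for all large $n$,
\begin{align}\label{step}
g_n=\sigma\lambda_nd_nr_n\ \text{ with }r_n\in\A y_n,\qquad c\le d_n\le1/c,\qquad 2\ip{g_n}{w_n-y_n}\ge\|g_n\|^2+c\|w_n-y_n\|^2.
\end{align}
\end{lemma}
\begin{proof}
By induction, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. The sequence $\lambda_n/\prod_{k<n}\chi_k-\sum_{k<n}\zeta_k$ is nonincreasing and bounded below. This proves the first claim.

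Fix $\kappa\in(\beta\mu,1)$ and put $a_n=w_n-y_n$. For large $n$,
\[
\|\eta_n-a_n\|\le\beta\mu\delta_n\frac{\lambda_n}{\lambda_{n+1}}\|a_n\|\le\kappa\|a_n\|,
\]
so $(1-\kappa)/(1+\kappa)^2\le d_n\le1/(1-\kappa)$. The vector $b_n=d_n\eta_n$ is the orthogonal projection of $a_n$ onto $\R\eta_n$. Hence $\ip{a_n}{b_n}=\|b_n\|^2\ge(1-\kappa^2)\|a_n\|^2$.

Let $h_n=w_n-\beta\lambda_n\F w_n-y_n\in N_C(y_n)$, so that $\eta_n=\beta\lambda_n\F y_n+h_n$. The projection onto $T_n$ gives $\ell_n\ge0$ with
\[
g_n=\sigma\lambda_nd_n\F y_n+\ell_nh_n,\qquad \ip{h_n}{y_n-u_n}\ge0,\qquad \ell_n\ip{h_n}{y_n-u_n}=0.
\]
Thus $g_n/(\sigma\lambda_nd_n)\in\A y_n$. Moreover, $g_n-\gamma b_n=(\ell_n-\gamma d_n)h_n$ and $g_n-a_n=y_n-u_n$, so $\ip{g_n-\gamma b_n}{g_n-a_n}\le0$. Expanding this inequality yields
\[
2\ip{g_n}{a_n}\ge\|g_n\|^2+\|g_n-\gamma b_n\|^2+\gamma(2-\gamma)\|b_n\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
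Every run is bounded, $\Delta_n\to0$, and $\lim\|x_n-p\|$ exists for each $p\in S_\F$. For large $n$ we have $q_{n+1}=q_n-s_nr_n$, where $s_n$ lies between two positive constants, and the nonnegative numbers
\[
\epsilon_n=\|r_n\|^2+\|q_n-y_n\|^2+\|x_n-y_n\|^2+\ip{r_n}{y_n-p}
\]
have a finite sum.
\end{lemma}
\begin{proof}
Let $n\ge n_0$, with $n_0$ large. Put $\phi_n=\|x_n-p\|^2$ and $E_n=\ip{g_n}{y_n-p}$. By \eqref{minty} and \eqref{step}, $E_n\ge0$ and $\|u_n-p\|^2\le\|w_n-p\|^2-2E_n$. We also have
\begin{gather*}
\phi_{n+1}=(1-\alpha_n)\|v_n-p\|^2+\alpha_n\|u_n-p\|^2-\frac{1-\alpha_n}{\alpha_n}\|\Delta_{n+1}-\xi_n\Delta_n\|^2,\\
\|x_n+t\Delta_n-p\|^2=(1+t)\phi_n-t\phi_{n-1}+t(1+t)\|\Delta_n\|^2\quad(t\in\R),\\
\|\Delta_{n+1}-\xi_n\Delta_n\|^2\ge(1-\xi_n)\big(\|\Delta_{n+1}\|^2-\xi_n\|\Delta_n\|^2\big).
\end{gather*}
Combining these gives
\[
\phi_{n+1}\le(1+\theta_n)\phi_n-\theta_n\phi_{n-1}+\pi_n\|\Delta_n\|^2-\kappa_n\|\Delta_{n+1}\|^2-2\alpha E_n,
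\]
where $\kappa_n=(1-\alpha_n)(1-\xi_n)/\alpha_n$ and $\pi_n=(1-\alpha_n)\xi_n(1+\xi_n)+\alpha_n\nu_n(1+\nu_n)+\xi_n\kappa_n$. By (A4)--(A6),
\[
\kappa_n-\pi_{n+1}\ge(1-\xi_{n+1})\kappa_{n+1}-2\ge c_0:=\bar\theta(1-\xi)^2-2>0.
\]
Since $\theta_n$ is nondecreasing, $\Omega_n=\phi_n-\theta_n\phi_{n-1}+\pi_n\|\Delta_n\|^2$ satisfies
\[
\Omega_{n+1}+c_0\|\Delta_{n+1}\|^2+2\alpha E_n\le\Omega_n.
\]
In particular $\phi_n\le\theta^*\phi_{n-1}+\Omega_{n_0}$. So $\phi_n$ is bounded and $\Omega_n$ is bounded below. Therefore $\sum(\|\Delta_n\|^2+E_n)<\infty$.

Now \eqref{rec} gives $\sum\|g_n\|^2<\infty$, and \eqref{step} gives $c\|w_n-y_n\|\le2\|g_n\|$. Hence $\sum\epsilon_n<\infty$. The recursion for $q_n$ is \eqref{q} with $s_n=\alpha_n(1+t_{n+1})\sigma\lambda_nd_n$. Finally,
\[
\|q_{n+1}-p\|^2-\|q_n-p\|^2=-2s_n\ip{r_n}{y_n-p}-2s_n\ip{r_n}{q_n-y_n}+s_n^2\|r_n\|^2=O(\epsilon_n).
\]
Thus $\|q_n-p\|$ converges, and so does $\|x_n-p\|$.
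\end{proof}

The next lemma shows that a local Lyapunov function at a single cluster point forces convergence.

\begin{lemma}\label{lem:cap}
Assume (A8). Then every run is relatively compact, and its cluster set is a continuum in $VI(C,\F)$. Let $z$ be a cluster point. Suppose that a function $\psi$ has a Lipschitz gradient near $z$ and satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\psi(z')>\psi(z)$ for every solution $z'\ne z$ near $z$;
\item for some $k>0$, $\ip{r}{\nabla\psi(y)}\ge-k(\|r\|^2+\ip{r}{y-p})$ for all $(y,r)$ in the graph of $\A$ near $(z,0)$.
\end{enumerate}
Then $x_n\to z$. In particular, $x_n\to z$ if $z$ is regular.
\end{lemma}
\begin{proof}
The first assertion follows from Lemma \ref{lem:sum}, (A8), the closedness of the graph of $\A$, and Lemma \ref{lem:top}(i). The sequences $\{x_n\}$, $\{y_n\}$ and $\{q_n\}$ have the same cluster points.

Suppose that $q_n\not\to z$. Choose $\delta>0$ so small that the hypotheses hold on $B(z,2\delta)$ and $\|q_n-z\|\ge\delta$ infinitely often. Take $q_{n_j}\to z$, and let $k_j$ be the first index after $n_j$ with $\|q_{k_j}-z\|\ge\delta$. For large $j$ and $n_j\le n<k_j$, the points $q_n,q_{n+1},y_n$ lie in $B(z,2\delta)$. Taylor's formula and (b) give
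\[
\psi(q_{n+1})-\psi(q_n)\le-s_n\ip{r_n}{\nabla\psi(y_n)}+c\big(\|r_n\|^2+\|q_n-y_n\|^2\big)\le c'\epsilon_n.
\]
Summing, we get $\limsup_j\psi(q_{k_j})\le\psi(z)$. Since the steps tend to zero, a subsequence of $\{q_{k_j}\}$ converges to a solution $z'$ with $\|z'-z\|=\delta$. This contradicts (a).

For a regular $z$, take $\psi=\frac12\|\cdot-z\|^2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and (A4)--(A7).
\begin{enumerate}[label=(\roman*)]
\item Suppose that (A3) holds and $VI(C,\F)\setminus S_\F$ contains no nondegenerate weak continuum. Then every run converges weakly to a point of $VI(C,\F)$.
\item Suppose that (A8) holds and no nondegenerate continuum in $\Sigma$ lies on a sphere centred at $p$. Then every run converges in norm to a point of $VI(C,\F)$.
\item Suppose that $H$ is separable, (A8) holds, and $\hd\Sigma<2$. Then, for almost every scaling $m$, every $M$-run converges in norm to a point of $VI(C,\F)$. The exceptional null set does not depend on the starting points or on the admissible parameters.
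\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(i):} Let $K$ be the set of weak cluster points of a run. Take $v\in K$ and $y_{n_j}\rightharpoonup v$, so that $v\in C$. For each $x\in C$,
\begin{align}\label{lim}
\ip{\F y_{n_j}}{x-y_{n_j}}\ge\ip{r_{n_j}}{x-y_{n_j}}\to0.
\end{align}
With $x=v$, weak continuity gives $\limsup\ip{\F y_{n_j}}{y_{n_j}}\le\ip{\F v}{v}$. By (A3), $\ip{\F y_{n_j}}{y_{n_j}}\to\ip{\F v}{v}$. Passing to the limit in \eqref{lim} shows that $v\in VI(C,\F)$.

The run lies in a closed ball of a separable closed subspace. If $(f_i)$ is an orthonormal basis of this subspace, the weak topology of the ball is given by the metric $\sum_{i\ge1}2^{-i}|\ip{x-y}{f_i}|\le\|x-y\|$. By Lemma \ref{lem:top}(i), $K$ is a weak continuum.

If $z,z'\in K\cap S_\F$, then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges. Hence $\ip{x_n}{z-z'}$ converges, which forces $z=z'$. So $K\cap S_\F$ has at most one point. If $K$ were nondegenerate, Lemma \ref{lem:top}(ii) would give a nondegenerate weak continuum in $K\setminus S_\F$. Thus $K$ is a singleton, and the run converges weakly.

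\textbf{(ii):} By Lemma \ref{lem:cap}, the cluster set of a non-convergent run is a nondegenerate continuum in $\Sigma$. By Lemma \ref{lem:sum}, it lies on a sphere centred at $p$.

\textbf{(iii):} Put $Q_j(x)=\ip{x-p}{e_j}^2$, so that $\|x-p\|_M^2=\sum_im_iQ_i(x)$. Let $B_j$ be the set of scalings $m$ for which there is a continuum $K\subset\Sigma$ such that
\begin{align}\label{bad}
\sum_im_iQ_i\ \text{ is constant on }K,\qquad Q_j\ \text{ is not constant on }K.
\end{align}
On a nondegenerate continuum, some coordinate $\ip{x-p}{e_j}$ takes all values in a nondegenerate interval, so its square is not constant. By Remark \ref{rem:inv} and part (ii), all $M$-runs therefore converge when $m\notin\bigcup_jB_j$. It remains to prove that each $B_j$ is null.

First, $B_j$ is measurable. The continua of $H$ form a Polish space under the Hausdorff metric. Those contained in the $G_\delta$ set $\Sigma$ form a $G_\delta$ subset of it. The oscillations on $K$ of the two functions in \eqref{bad} depend continuously on $(m,K)$. Hence $B_j$ is the projection of a Borel set, and Lemma \ref{lem:sel} applies.

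Now fix all the weights $m_i$ with $i\ne j$, and define $\Phi:H\to\R^2$ by
\[
\Phi(x)=\Big(Q_j(x),\ \sum_{i\ne j}m_iQ_i(x)\Big).
\]
This map does not depend on $m_j$. It is Lipschitz on bounded sets, so $\hd\Phi(\Sigma)<2$. If $K\subset\Sigma$ satisfies \eqref{bad}, then $\Phi(K)$ is connected, has more than one point, and lies on a line of slope $-m_j$. It is therefore a nondegenerate segment of that slope inside $\Phi(\Sigma)$. By Lemma \ref{lem:kak}, this happens only for a null set of values $m_j$. Fubini's theorem shows that $B_j$ is null.
\end{proof}

\begin{rmrk}
Part (i) contains \cite[Theorem 4.1]{SC}. Its proof combines the classical arguments of Ostrowski and Opial \cite{Opi}; see \cite{BDM} for a related use of connectedness. Some continuous linear functional maps any given nondegenerate weak continuum onto a nondegenerate interval. So (i) applies whenever $\hd(VI(C,\F)\setminus S_\F)<1$. Under (A8), part (iii) raises this bound from one to two, with weights as close to $1$ as we wish.
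\end{rmrk}

For the following two classes the solution set may have any dimension, and no rescaling is needed.

\begin{theorem}\label{thm:struct}
Let $H=\R^d$, and assume (A1), (A2) and (A4)--(A7). A run converges to a point of $VI(C,\F)$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $C$ is a polyhedron, and $\F$ is piecewise affine with finitely many polyhedral pieces.
\item The run has a cluster point $z\in\operatorname{int}C$ near which $\F$ is $C^\infty$, the zeros of $\F$ near $z$ form a $C^\infty$ manifold whose tangent space at $z$ is $\ker\F'(z)$, and $\ker\F'(z)\cap\operatorname{ran}\F'(z)=\{0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(i):} The graph of $\A$ is a finite union of polyhedra \cite{Rob}. For any solution $z$, it therefore agrees near $(z,0)$ with a cone with vertex $(z,0)$. If $(y,r)$ is in the graph and close enough to $(z,0)$, then $(2y-z,2r)$ is also in the graph. Applying \eqref{minty} at that point gives
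\[
\ip{r}{y-z}\ge-\ip{r}{y-p}.
\]
So $\Sigma=\emptyset$, and Theorem \ref{thm:main}(ii) applies.

\textbf{(ii):} Choose smooth coordinates $(a,b)$ centred at $z$ in which the manifold is $\{b=0\}$. The vector field $\F$ takes the form $(U(a,b)b,\,V(a,b)b)$, with smooth matrices $U$ and $V$.

Suppose that $V(0,0)b=0$. Then $(U(0,0)b,0)$ lies in both the kernel and the range of the linearization, so it vanishes. Thus $(0,b)$ lies in the kernel, which is $\{b=0\}$. Hence $V$ is invertible near the origin, and $|b|=O(\|\F\|)$ there.

The derivative of $\Pi=a-UV^{-1}b$ along the field is $Ub-UV^{-1}Vb+O(|b|^2)=O(\|\F\|^2)$. So $\psi=|\Pi|^2$ satisfies condition (b) of Lemma \ref{lem:cap}. It satisfies (a) because $\psi=|a|^2$ on the manifold.
\end{proof}

We turn to sharpness. First we show that, for a fixed inner product, every continuum can occur. Spiral counterexamples are classical for gradient flows \cite{AMA}. Here we prescribe the run and then build the operator around it.

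\begin{theorem}\label{thm:univ}
Fix any admissible parameters. Let $K$ be a compact subset of $\R^k$, $k\ge1$, and let $K_0\subset K$ be a continuum. Identify $K$, by stereographic projection, with a subset of the unit sphere of $\R^{k+1}\subset\R^{k+2}$. There is a Lipschitz operator $\F$ on $C=H=\R^{k+2}$ with $S_\F=\{0\}$ and $VI(C,\F)=\{0\}\cup K$, and there is a run whose cluster set is $K_0$.
\end{theorem}
\begin{proof}
\emph{Step 1: a slow curve.} The open $1/j$-neighbourhood of $K_0$ in the sphere is path connected. It contains a smooth loop, based at a fixed point of $K_0$ and constant near its ends, that visits a finite $1/j$-net of $K_0$. Joining these loops gives a smooth curve $\omega(t)$, $t\ge0$, on the sphere, with limit set $K_0$. Put $Y(t)=(1+e^{-t})\omega(t)$.

Let $\varepsilon\in(0,1)$ be small, and put $f(t)=\varepsilon e^{-t}/(1+\|Y'\|+\|Y'\|^2+\|Y''\|)$. The function $\varphi(t)=\frac12\int_t^\infty e^{-s}\min_{[0,s]}f\,ds$ is positive and $C^1$, and $\varphi+|\varphi'|\le f$. Solve $\dot t(s)=\varphi(t(s))$ with $t(0)=0$. Then $t(s)\to\infty$. Set
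\[
X(s)=Y(t(s)),\qquad R=\|X\|=1+e^{-t},\qquad \rho=-\dot R=e^{-t}\varphi>0.
\]
Differentiation gives
\begin{align}\label{slow}
\|\ddot X\|\le\varepsilon\rho,\qquad\|\dot X\|^2\le\varepsilon\rho,\qquad|\dot\rho|\le\varepsilon\rho,\qquad\rho\le\|\dot X\|.
\end{align}
Hence $\|\dot X(s)-\dot X(s')\|\le\varepsilon|R(s)-R(s')|$. Since $\dot X\to0$, we obtain $\|\dot X\|\le\varepsilon(R-1)$. Since $R$ is monotone, the average of $\dot X$ between $s$ and $s'$ is within $\varepsilon\|X(s)-X(s')\|$ of $\dot X(s)$. Therefore
\begin{align}\label{sep}
\|\dot X(s)\|\le3\|X(s)-X(s')\|\quad\text{if }|s-s'|\ge\tfrac12.
\end{align}

\emph{Step 2: the intended run.} Put $x_n=X(n)$, $V_n=\dot X(n)$ and $\rho_n=\rho(n)$. As $\dot X\to0$, the cluster set of $\{x_n\}$ is $K_0$. For $n\ge1$ define
\[
w_n=x_n+\nu_n\Delta_n,\qquad b_n=\frac{\theta_n\Delta_n-\Delta_{n+1}}{\gamma\alpha_n},\qquad c_n=\frac{1-\theta_n}{\gamma\alpha_n}.
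\]
The positive numbers $c_n$ have a positive limit. By \eqref{slow}, with constants depending only on the parameters,
\begin{gather*}
b_n=-c_nV_n+O(\varepsilon\rho_n),\qquad w_n=X(n+\nu_n)+O(\varepsilon\rho_n),\qquad w_n-b_n=X(n+\nu_n+c_n)+O(\varepsilon\rho_n),
\end{gather*}
and $\dot X=V_n+O(\varepsilon\rho_n)$ at the two times shown. Also $\ip{V_n}{x_n}=-R(n)\rho_n\le-\rho_n$ and $\|V_n\|^2\le\varepsilon\rho_n$. For small $\varepsilon$ it follows that $\|b_n\|$ is comparable to $\|V_n\|$, and that
\begin{align}\label{pos}
\ip{b_n}{w_n}\ge\ip{b_n}{w_n-b_n}\ge c_n\rho_n-O(\varepsilon\rho_n)>0.
\end{align}

Define $\lambda_{n+1}=\chi_n\lambda_n+\zeta_n$ and $\iota=\mu\beta\lambda_1/\sup_n\lambda_n$. Let $e$ be a unit vector orthogonal to $\R^{k+1}$. Choose pairwise distinct heights $l_n\in[\frac\iota2\|b_n\|,\iota\|b_n\|]$, and put $y_n=w_n-b_n-l_ne$. On the compact set $D=K\cup\{w_n,y_n:n\ge1\}$ prescribe
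\begin{align}\label{data}
\F w_n=\frac{b_n+l_ne}{\beta\lambda_n},\qquad\F y_n=\frac{b_n}{\beta\lambda_n},\qquad\F=0\text{ on }K.
\end{align}

\emph{Step 3: the data are well defined and Lipschitz.} The values at $w_n$ and $y_n$ are $O(\|V_n\|)$. It thus suffices to show that each of these points is at distance at least $c\|V_n\|$ from all other listed points, with $c>0$ independent of $n$. For small $\varepsilon$ we have the following.
\begin{itemize}
\item Since $\|x_n\|-1\ge\|V_n\|/\varepsilon$, the norms of $w_n$ and $y_n$ lie in $[1+\|V_n\|,3]$. This separates them from $K$.
\item By (A4) and \eqref{sep}, $\|w_n-w_j\|\ge\frac14\max\{\|V_n\|,\|V_j\|\}$ for $n\ne j$.
\item The same bound holds for $\|y_n-y_j\|$ if the times $n+\nu_n+c_n$ and $j+\nu_j+c_j$ differ by at least $\frac12$. Since $\nu_n+c_n$ converges, this excludes only finitely many pairs $n\ne j$. For those pairs $y_n\ne y_j$, because the heights differ.
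\item We have $\|w_n-y_j\|\ge l_j\ge c\|V_j\|$. For $n\ne j$, it follows that $\|V_n\|\le4\|w_n-w_j\|\le4\|w_n-y_j\|+O(\|V_j\|)=O(\|w_n-y_j\|)$.
\end{itemize}

\emph{Step 4: the operator.} Extend the data coordinatewise to a Lipschitz map. Multiplying by a cut-off function, we get a Lipschitz extension $G$ supported in $\{\frac12\le\|x\|\le4\}$. Define $\F0=0$ and
\[
\F x=Gx+\Big(\frac{\max\{0,-\ip{Gx}{x}\}}{\|x\|^2}+\min\{1,\operatorname{dist}(x,D)\}\Big)x\qquad(x\ne0).
\]
This operator is Lipschitz, and it satisfies \eqref{data} by \eqref{pos}. Moreover $\ip{\F x}{x}\ge\min\{1,\operatorname{dist}(x,D)\}\|x\|^2$. Hence $0\in S_\F$, and the zero set of $\F$ is $\{0\}\cup K$. Since $S_\F$ is convex, $S_\F=\{0\}$.

Start Algorithm 4.1 at $x_0,x_1$. By induction, Step 1 produces the prescribed $w_n$ and $y_n$ and does not stop. The first entry in the step-size rule is at least $\mu\beta\lambda_n/\iota\ge\sup_j\lambda_j$, so the step sizes are also the prescribed ones. Step 2 gives $\eta_n=b_n$, $d_n=1$, $T_n=H$ and $g_n=\gamma b_n$. By \eqref{rec}, the next iterate is $X(n+1)$.
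\end{proof}

\begin{rmrk}
Let $K$ be a compact subset of a Euclidean space. By Theorems \ref{thm:main}(i) and \ref{thm:univ}, the hypothesis ``$VI(C,\F)\setminus S_\F$ is homeomorphic to $K$'' guarantees weak convergence under (A1)--(A7) if and only if $K$ is totally disconnected. Taking an interval for $K$ shows that ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:main}(iii).
\end{rmrk}

In dimension two no choice of inner product helps. In the next example, a fast rotation around the solution set averages out the effect of the inner product, while a slow rotation along the solution set persists. The proof uses a corrector, as in the classical method of averaging.

\begin{theorem}\label{thm:two}
Write $x=(a,b)\in\R^2\times\R^2$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and let $B$ be the closed Euclidean unit ball of $\R^4$. On $C=H=\R^4$ put $\F=\F_0\circ P_B$, where
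\[
\F_0(a,b)=|b|^6\big(|b|^4Ja,\ Jb+|b|^4b\big).
\]
Then $\F$ is Lipschitz, $0\in S_\F$, and $VI(C,\F)$ is the plane $\{b=0\}$. For every symmetric positive definite $M$ and all admissible parameters, there is an $M$-run that does not converge.
\end{theorem}
\begin{proof}
The first assertions hold because $\F_0$ is a polynomial map, $\F_0(a,0)=0$ and $\ip{\F_0x}{x}=|b|^{12}$. On $B$ we have $\F=O(|b|^7)$ and $\F_0'=O(|b|^6)$. Constants below may depend on $M$ and on the parameters.

\emph{Step 1: a Lyapunov function.} Write
\[
M^{-1}=\begin{pmatrix}P&Q\\Q^T&S\end{pmatrix},\qquad \tilde a=a-QS^{-1}b,\qquad\tilde P=P-QS^{-1}Q^T.
\]
The matrices $S$ and $\tilde P$ are positive definite. On $B$, the components of $M^{-1}\F$ in the linear coordinates $(\tilde a,b)$ are
\begin{align}\label{field}
|b|^{10}\tilde PJa\qquad\text{and}\qquad|b|^6\big(SJb+|b|^4Q^TJa+|b|^4Sb\big).
\end{align}
The derivative of $\psi_0=\frac12\ip{S^{-1}b}{b}$ along this field is $|b|^6(f+|b|^6)$, where
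\[
f=|b|^4\ip{QS^{-1}b}{Ja}=|b|^4\ip{QS^{-1}b}{J\tilde a}.
\]
The last equality holds because $J$ is skew.

The matrix $SJ$ has eigenvalues $\pm i\sqrt{\det S}$. On homogeneous polynomials of degree five in $b$, the operator $h\mapsto\ip{\nabla_bh}{SJb}$ therefore has the eigenvalues $i(2j-5)\sqrt{\det S}$, $0\le j\le5$. In particular, it is invertible. So there is a real polynomial $\psi_1(\tilde a,b)$, linear in $\tilde a$ and homogeneous of degree five in $b$, with $\ip{\nabla_b\psi_1}{SJb}=-f$.

Put $\psi=\psi_0+\psi_1$. By \eqref{field}, for $x\in B$ with $|b|$ small,
\begin{align}\label{psi}
c_1|b|^2\le\psi(x)\le c_2|b|^2,\qquad \psi'(x)M^{-1}\F x=|b|^{12}+O(|b|^{14}),
\end{align}
where $c_1,c_2>0$.

\emph{Step 2: control of the run.} Fix $a^0\ne0$ so small that, with $\ell=\|(a^0,0)\|_M$, the ball $\{\|x\|_M\le3\ell\}$ lies in $B$. Start from $x_0=x_1=(a^0,b^0)$ with $|b^0|=\varepsilon>0$. Let $\rho_n$ be the length of the $b$-component of $q_n$. We claim that, for a suitable constant $N$ and all small $\varepsilon$,
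\begin{align}\label{ind}
0<\rho_n\le\varepsilon\sqrt{c_2/c_1},\qquad|\Delta_n|\le N\rho_n^7,\qquad\ell/2\le\|q_n\|_M\le2\ell\qquad(n\ge1).
\end{align}
This is clear for $n=1$. Suppose that it holds up to $n$.

We have $|w_n-q_n|=O(N\rho_n^7)\le\rho_n/2$ once $\varepsilon$ is small in terms of $N$. Consequently $|\F w_n|$, $|w_n-y_n|$ and $|\F y_n|$ are $O(\rho_n^7)$, with constants independent of $N$. The $b$-components of $w_n$ and $y_n$ have length $\rho_n(1+O(\rho_n^6))$, so the algorithm does not stop. The bound on $\F_0'$ gives $d_n=1+O(\rho_n^6)\in[\frac12,2]$. As $T_n=H$, we have $g_n=\sigma\lambda_nd_nM^{-1}\F y_n$. Thus $|g_n|\le c_3\rho_n^7$ with $c_3$ independent of $N$, and we fix $N=2c_3/(1-\theta^*)$.

By \eqref{q},
\begin{align}\label{qM}
q_{n+1}=q_n-s_nM^{-1}\F y_n,
\end{align}
where $s_n$ lies between two positive constants independent of $n$ and $\varepsilon$. Both $q_{n+1}-q_n$ and $y_n-q_n$ are $O(\rho_n^7)$. Taylor's formula, \eqref{psi} and the identity $\ip{\F_0x}{x}=|b|^{12}$ now give
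\begin{align}\label{inc}
\psi(q_{n+1})=\psi(q_n)-s_n\rho_n^{12}+O(\rho_n^{14}),\qquad \|q_{n+1}\|_M^2=\|q_n\|_M^2+O(\rho_n^{12}),
\end{align}
and $\rho_{n+1}=\rho_n(1+O(\rho_n^6))>0$.

The same estimates hold at all earlier indices. For small $\varepsilon$ they give $0<\psi(q_{n+1})\le\psi(q_1)\le c_2\varepsilon^2$, which proves the first bound in \eqref{ind} for $n+1$. They also give $\sum_{j\le n}\rho_j^{12}=O(\varepsilon^2)$, which proves the third. The second follows from \eqref{rec}:
\[
|\Delta_{n+1}|\le(\theta^*N+c_3)\rho_n^7=\tfrac{1+\theta^*}{2}N\rho_n^7\le N\rho_{n+1}^7.
\]

\emph{Step 3: non-convergence.} Suppose that the run converges. By Lemma \ref{lem:cap}, its limit is a solution $(a^*,0)$. The sequences $q_n$ and $y_n$ have the same limit, and $a^*\ne0$ by \eqref{ind}.

The positive numbers $\psi(q_n)$ then tend to zero. By \eqref{psi} and \eqref{inc}, $\psi(q_{n+1})\ge(1-c\rho_n^{10})\psi(q_n)$. Hence $\sum\rho_n^{10}=\infty$. On the other hand, \eqref{field} and \eqref{qM} give
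\[
\tilde a(q_{n+1})-\tilde a(q_n)=-s_n\rho_n^{10}\big(\tilde PJa^*+o(1)\big).
\]
Since $\tilde PJa^*\ne0$, the sequence $\tilde a(q_n)$ is unbounded. This is a contradiction.
\end{proof}

\section{An Illustration}
The following example can be computed by hand, and it shows the effect of rescaling. Let $C=H=\R^2$, identified with $\mathbb C$, and let
\[
\F x=\frac{|x|^2-1}{|x|^2+1}\,ix.
\]
This operator is $2$-Lipschitz and $0\in S_\F$. The solution set consists of the origin and the unit circle. Take
\[
\nu_n=\tfrac12,\quad\xi_n=\tfrac3{10},\quad\alpha_n=\tfrac16,\quad\sigma=\beta=1,\quad\mu=\tfrac12,\quad\lambda_1=\tfrac14,\quad\delta_n=\chi_n=1,\quad\zeta_n=0.
\]
These parameters are admissible with $\bar\theta=9/2$. They give $\lambda_n=\frac14$, $\theta_n=\frac13$ and $q_n=w_n$.

\subsection{Equal weights}
Start from $x_0=x_1=\sqrt2$. Put $E_n=|w_n|^2-1$ and $f_n=E_n/(8+4E_n)$. Then $y_n=(1-if_n)w_n$, and $g_n$ is the projection of $if_nw_n$ onto $\R\,iy_n$. By \eqref{q},
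\[
w_{n+1}=\Big(1-\frac{f_n^2+if_n}{4(1+f_n^2)}\Big)w_n,\qquad E_{n+1}=E_n-\frac{7(1+E_n)f_n^2}{16(1+f_n^2)}.
\]
So $E_n$ stays positive and decreases to zero, with $E_n\sim1024/(7n)$. The argument of $w_n$ changes by $-(32/7+o(1))/n$ at step $n$. Every point of the unit circle is therefore a cluster point of the run.

\subsection{Unequal weights}
Let $m_1\ne m_2$. An ellipse $m_1s^2+m_2t^2=\text{const}$ meets the unit circle in at most four points. By Theorem \ref{thm:main}(ii), every $M$-run converges, however small $|m_1-m_2|$ is. In this example the exceptional set of Theorem \ref{thm:main}(iii) is exactly the diagonal $m_1=m_2$.

\section{Conclusion}
The finiteness hypothesis of \cite[Theorem 4.1]{SC} can be replaced by sharp conditions on the solution set. For a given inner product, the condition is the absence of continua of non-dual solutions. For a generic scaling, Hausdorff dimension less than two suffices, while dimension two can defeat every inner product. Piecewise affine problems and nondegenerate smooth problems are free of these restrictions. In infinite dimensions our rescaling theorem uses the compactness condition (A8), and we have not determined whether a weak convergence version holds under (A3) alone.

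\end{document}
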